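\documentclass[DIV12]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poss}{\texttt{POSS}}
\newcommand{\cert}{\texttt{CERT}}
\newcommand{\lex}{\mathtt{LEX}}
\newcommand{\dir}{\mathtt{DIR}}
\newcommand{\Pall}{\ensuremath{\mathrm{PosRA}}}
\newcommand{\Pno}{\ensuremath{\mathrm{PosRA}_{\mathrm{no}\times}}}
\newcommand{\Plex}{\ensuremath{\mathrm{PosRA}_{\lex}}}
\newcommand{\Pdir}{\ensuremath{\mathrm{PosRA}_{\dir}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Due}{\mathit{Due}}
\newcommand{\id}{\mathit{id}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}

\title{Dichotomies for Possible Answers\\ over Hereditary Classes of Order-Incomplete Data}
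\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The possibility problem asks whether a given list can result from a fixed query over partially ordered relations. It is NP-complete in general, and only a few conditions on the input orders, such as bounded width, were known to make it tractable. We classify all classes of input orders that are closed under taking induced subposets. For the positive relational algebra with neither, either, or both of its product operators, we show that on each such class possibility is in PTIME for all queries or NP-complete for some query, and we give the exact criterion. Without products, hardness is governed by six explicit classes of posets. We prove corresponding dichotomies for possibility and certainty under finite, position-invariant accumulation. In the product-free case, this last result assumes that the class is closed under adding ties or excludes some disjoint union of two-element chains.
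\end{abstract}

\section{Introduction}

Ordered data often comes with only part of its order. The events of a distributed log are comparable when a message links them, measurements are comparable when their timestamps are far enough apart, and rankings contain ties. Merging such sources gives a partial order, which stands for all the lists compatible with it. A basic question is whether a given list is one of them. When values can be repeated, this is difficult, because we do not know which occurrence of a value belongs at which position.

Amarilli, Ba, Deutch, and Senellart~\cite{ABDS} introduced a positive relational algebra for such data, called \Pall, and studied whether a query answer is \emph{possible} (\poss) or \emph{certain} (\cert). They showed that \poss\ is NP-complete, and found two restrictions on the input orders that help. Bounded width suffices if the only product operator used is the lexicographic one. If no product is used, one may also allow relations of bounded \emph{ia-width}, which consist of a bounded number of groups of interchangeable tuples. They concluded by asking for a dichotomy that characterizes the tractable cases of \poss.

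This paper gives such a dichotomy for restrictions on the input orders. We consider every \emph{hereditary} class of posets, that is, every class that is preserved when tuples are deleted. For each of the four fragments of the algebra studied in~\cite{ABDS}, we determine on which classes all queries are tractable. Our contributions are as follows.

\paragraph*{Queries Without Products (Sections \ref{sec:windows} and \ref{sec:noprod})}
Our main result concerns queries that select, project, and merge their sources. We identify six hereditary classes on which \poss\ is NP-complete for a fixed union of relations. We then show that \poss\ is in PTIME, for all product-free queries, on \emph{every} hereditary class that includes none of the six. The tractable classes go well beyond bounded width and bounded ia-width, and the union of two tractable classes can be hard. The algorithm does not keep track of the set of tuples enumerated so far. It searches for a time window for each tuple, and verifies Hall's condition on these windows using a bounded number of checkpoints.

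\paragraph*{Queries With Products (Section \ref{sec:prod})}
With the lexicographic product, bounded width turns out to be necessary as well as sufficient, unless P $=$ NP. In particular, \poss\ is NP-complete for a fixed query over ordinary unordered relations. With the direct product, the criterion is that only boundedly many tuples take part in any comparison. With both products, every infinite hereditary class is hard.

\paragraph*{Queries With Accumulation (Section \ref{sec:acc})}
We next classify \poss\ and \cert\ when the result is accumulated in a finite monoid, with a map that ignores positions. For the three fragments with products, we again cover all hereditary classes. For the product-free fragment, we cover the classes that are closed under adding ties, and those that exclude some disjoint union of two-element chains. The remaining classes are left open in this one case.

\bigskip
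Section~\ref{sec:model} gives the definitions and Section~\ref{sec:results} states the results. We discuss earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Data Model and Classes of Input Orders}\label{sec:model}

We use the model of~\cite{ABDS}. A \emph{po-relation} is a finite poset $P$ with a labeling $\lambda$ of its elements by tuples of a fixed arity over an infinite domain. The labeling need not be injective. Writing $n=|P|$, a \emph{linear extension} is a bijection $\tau:P\to\{1,\dots,n\}$ such that $x<y$ implies $\tau(x)<\tau(y)$. It \emph{realizes} the word $w=w_1\cdots w_n$ given by $w_{\tau(x)}=\lambda(x)$. The realized words are the \emph{possible worlds} of the po-relation. A \emph{po-database} $D$ has one po-relation for each relation name.

\subsection{Queries}

Queries are built from relation names, singleton constants $[t]$, and the constant chains $[{\leq}m]$ labeled $1,\dots,m$, using the following operators.
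\begin{description}
\item[selection:] $\sigma_\psi$ keeps the subposet induced by the tuples that satisfy $\psi$, a Boolean combination of equalities between attributes (written $.1,.2,\dots$) and constants.
\item[projection:] $\Pi$ projects the labels and leaves the poset unchanged.
\item[union:] $\cup$ is the disjoint union, with no comparabilities between its two sides.
\item[products:] both products concatenate labels. In $\times_\lex$, we have $(x,x')<(y,y')$ iff $x<y$, or $x=y$ and $x'<y'$. In $\times_\dir$, we have $(x,x')\leq(y,y')$ iff $x\leq y$ and $x'\leq y'$.\footnote{This is the usual product order, as used in the examples and reductions of~\cite{ABDS}. The definition there is written with strict inequalities.}
\end{description}
The full language is \Pall. The fragment \Plex\ has only the product $\times_\lex$, the fragment \Pdir\ has only the product $\times_\dir$, and \Pno\ has no product. For a fixed query $Q$, the po-relation $Q(D)$ can be computed in PTIME. The problem \poss\ asks, given $D$ and a word $w$, whether $w$ is a possible world of $Q(D)$.

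In this paper, \emph{finite accumulation} always means the finite and position-invariant accumulation of~\cite{ABDS}. It is given by a finite monoid $\mathcal M$ and a PTIME map $h$ from tuples to $\mathcal M$, both fixed with the query. The \emph{results} on $D$ are the products $h(w_1)\cdots h(w_n)$ over the possible worlds $w$ of $Q(D)$. Given $D$ and $v\in\mathcal M$, \poss\ asks whether $v$ is a result, and \cert\ asks whether it is the only result.

We rely on three facts from~\cite{ABDS}. First, \poss\ is in NP and \cert\ is in coNP (Theorems 4.1 and 4.2). Second, \cert\ without accumulation is always in PTIME (by Theorem 6.1), so we do not consider it further. Third, for \Plex\ queries on inputs of bounded width, \poss\ is in PTIME, and so are \poss\ and \cert\ with finite accumulation (Theorems 5.1 and 6.12).

\subsection{Hereditary Classes}

A poset \emph{contains} $H$ if it has an induced subposet isomorphic to $H$, and \emph{omits} $H$ otherwise. A nonempty class $\C$ of finite posets, taken up to isomorphism, is \emph{hereditary} if it is closed under induced subposets. We say that $\C$ omits $H$ if $H\notin\C$.

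\begin{definition}
Consider po-databases whose relations all have their underlying poset in $\C$. The class $\C$ is \emph{tractable} for a fragment if, on these databases, \poss\ is in PTIME for every query of the fragment. It is \emph{hard} if \poss\ is NP-complete for some query of the fragment. With finite accumulation, \emph{tractable} means that \poss\ and \cert\ are in PTIME for every query, and \emph{hard} means that for some query \poss\ is NP-complete and \cert\ is coNP-complete.
\end{definition}

An element is \emph{isolated} if it is comparable to no other. The \emph{components} of a poset are those of its comparability graph, and its \emph{width} is the size of a largest antichain. The \emph{dual} of a poset reverses its order. A \emph{weak order} is a sequence of antichains, called levels, each entirely below the next. A class is \emph{closed under ties} if it is closed under adding a copy of an element $x$ that is incomparable to $x$ and compares to all other elements as $x$ does.

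Our criteria use the following posets, where $k\geq 1$ and $\alpha,\beta\in\{\mathsf a,\mathsf c\}$.

\begin{definition}\label{def:patterns}
\begin{itemize}
\item The \emph{matching} $M_k$ is the disjoint union of $k$ chains of two elements.
\item The \emph{tower} $W_k$ is the weak order with $k$ levels of $k$ elements.
\item The \emph{staircase} $S_k^\alpha$ has an antichain $x_1,\dots,x_k$, elements $p_1,\dots,p_k$ with $p_i<x_j$ iff $i\leq j$, and a greatest element $z$. The $p_i$ form an antichain if $\alpha=\mathsf a$, and a chain $p_1<\dots<p_k$ if $\alpha=\mathsf c$. Its dual is the \emph{dual staircase} $\bar S_k^\alpha$.
\item The \emph{nest} $N_k^{\alpha\beta}$ is obtained from $S_k^\alpha$ by replacing $z$ with elements $q_1,\dots,q_k$, above all the $p_i$, such that $x_j<q_i$ iff $i\leq j$. The $q_i$ form an antichain if $\beta=\mathsf a$, and a chain $q_k<\dots<q_1$ if $\beta=\mathsf c$.
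\end{itemize}
There are no other comparabilities. We call $k$ the \emph{order}, and $\alpha$ or $\alpha\beta$ the \emph{type}.
\end{definition}

In each family, the poset of order $k+1$ contains that of order $k$. So a hereditary class either has all members of a family, or omits all members from some order on.

\section{Complexity Results}\label{sec:results}

We now state our three dichotomies, which are summarized in Table~\ref{tab:summary}.

\begin{theorem}\label{thm:noprod}
A hereditary class $\C$ is hard for \Pno\ if one of the following holds, and is tractable for \Pno\ otherwise:
\begin{enumerate}
\item $\C$ has all matchings $M_k$;
\item $\C$ has all towers $W_k$;
\item for some $\alpha,\beta\in\{\mathsf a,\mathsf c\}$, $\C$ has all staircases $S_k^\alpha$ and all dual staircases $\bar S_k^\beta$.
\end{enumerate}
In the hard cases, the query can be taken to be a union of at most eight relations.
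\end{theorem}

The third condition has four variants, which gives six obstructions in total.

\begin{theorem}\label{thm:prod}
A hereditary class $\C$ is tractable for \Plex\ if it has bounded width, for \Pdir\ if its posets have a bounded number of non-isolated elements, and for \Pall\ if it is finite. In each case, it is hard if the condition fails.
\end{theorem}

\begin{theorem}\label{thm:acc}
Let $\C$ be a hereditary class, and consider queries with finite accumulation.
\begin{enumerate}
\item $\C$ is tractable for \Plex\ if it has bounded width, for \Pdir\ if its posets have components of bounded size, and for \Pall\ if it is finite. In each case, it is hard if the condition fails.
\item Assume that $\C$ omits some matching or is closed under ties. Then $\C$ is tractable for \Pno\ if it omits some matching and some nest of each type, and it is hard otherwise.
\end{enumerate}
\end{theorem}

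\begin{table}[t]
\small
\caption{Tractable hereditary classes. A class that fails the condition is hard. The entry marked $\dagger$ applies to classes that omit some matching or are closed under ties.}\label{tab:summary}
\begin{tabularx}{\linewidth}{lXX}
\toprule
\textbf{Fragment} & \textbf{\poss, no accumulation} & \textbf{\poss\ and \cert, finite accumulation}\\
\midrule
\Pno & omits a matching, a tower, and either a staircase of each type or a dual staircase of each type & omits a matching and a nest of each type$^\dagger$\\
\Plex & bounded width & bounded width\\
\Pdir & boundedly many non-isolated elements & components of bounded size\\
\Pall & finite & finite\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Practical implications}
Posets of width or ia-width less than $k$ omit $M_k$, $W_k$, and both $S_k^\alpha$. Hence Theorems~\ref{thm:noprod} and~\ref{thm:acc} include the product-free tractability results for these inputs in~\cite[Theorems 5.5 and 6.14]{ABDS}. They also settle many other cases, of which we give two.

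Take a totally ordered log with any number of additional events, each known only to follow some entry or only to precede some entry. These posets have unbounded width and ia-width. They are interval orders, so they omit $M_2$. Their elements that are neither minimal nor maximal form a chain, so they omit $W_3$ and both $S_2^\alpha$. Thus \poss\ is in PTIME when we merge any fixed number of such logs.

Next, take readings that are comparable when their timestamps differ by more than a fixed error. These posets are the semiorders. They include all towers, so \poss\ is NP-complete for a fixed union of them. However, they omit $M_2$ and the nests of order~$2$, since a semiorder has no chain of three elements (here $p_2<x_2<q_2$) incomparable to a fourth (here $x_1$). So finite accumulation over their unions is tractable.

\section{Time Windows}\label{sec:windows}

This section develops the tools for our two product-free algorithms. Fix a poset $P$ with $n$ elements, and number its elements by arbitrary distinct identifiers $\id(x)$. We write $\dn y=\{x\mid x<y\}$ and $\up y=\{x\mid y<x\}$, and extend this notation to sets by taking unions.

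\begin{definition}
A subset of $P$ is \emph{$c$-simple} if it is a Boolean combination of at most $c$ sets of the form $\dn y$, $\up y$, or $\{x\mid \id(x)\leq \id(y)\}$, with $y\in P$.
\end{definition}

For fixed $c$, all $c$-simple sets can be listed in PTIME. Singletons are $2$-simple. Omitting a matching provides many more simple sets.

\begin{lemma}\label{lem:matching}
If elements $a_1,\dots,a_k,b_1,\dots,b_k$ satisfy $a_i<b_j$ iff $i=j$, then they induce $M_k$. Consequently, if $P$ omits $M_k$, then $\dn Y$ and $\up Y$ are $k$-simple for every $Y\subseteq P$.
\end{lemma}

\begin{proof}
For $i\neq j$, each of $a_i\leq a_j$, $b_i\leq b_j$, and $b_i\leq a_j$ would imply $a_i<b_j$. This proves the first claim. For the second, take a minimal $Y'\subseteq Y$ with $\dn Y'=\dn Y$. Each $b\in Y'$ is above an element that is below no other member of $Y'$. So $|Y'|<k$ by the first claim. The case of $\up Y$ is dual.
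\end{proof}

Now fix a linear extension $\tau$. The \emph{release time} and the \emph{deadline} of an element $x$ are
\[
r(x)=\max\{\tau(p)\mid p<x\},\qquad d(x)=\min\{r(q)\mid x<q\},
\]
with $r(x)=0$ if $x$ is minimal and $d(x)=n$ if $x$ is maximal. Note that $d(x)<n$ for all other~$x$. The \emph{window} of $x$ is the set of positions $(r(x),d(x)]$. Directly from the definitions,
\begin{equation}\label{eq:window}
r(x)<\tau(x)\leq d(x),\qquad\text{and}\qquad x<y \text{ implies } d(x)\leq r(y).
\end{equation}
Hence any bijection that sends each element into its window is a linear extension. We set
\[
I_t=\{x\mid\tau(x)\leq t\},\qquad \Rel_t=\{x\mid r(x)\leq t\},\qquad \Due_t=\{x\mid d(x)\leq t\}.
\]
In particular, $\Rel_{-1}=\emptyset$ and $\Due_n=P$. For $0\leq t<n$ we have
\begin{equation}\label{eq:simple}
\Rel_t=P\setminus\up(P\setminus I_t),\qquad \Due_t=\dn\Rel_t .
\end{equation}
By Lemma~\ref{lem:matching}, all sets $\Rel_t$ and $\Due_t$ are therefore $k$-simple when $P$ omits $M_k$.

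The windows depend on $\tau$. The next lemma turns a complicated arrangement of windows into one of our patterns in $P$ itself.

\begin{lemma}\label{lem:ramsey}
For every $k\geq2$ there is a number $\rho$ with the following property. Suppose that $P$ omits $M_k$, and let $x_1,\dots,x_\rho$ be an antichain of non-maximal elements with $0<r(x_1)<\dots<r(x_\rho)$. Then $P$ contains a staircase of order $k$. If also $d(x_1)>\dots>d(x_\rho)$, then $P$ contains a nest of order $k$.
\end{lemma}

\begin{proof}
Let $p_i<x_i$ be the element at position $r(x_i)$, and choose $q_i>x_i$ with $r(q_i)=d(x_i)$. For $i<j$, the element $p_j$ comes after position $r(x_i)$, so $p_j\not<x_i$ and $p_j\not\leq p_i$. As the $x_i$ form an antichain, we never have $x_j\leq p_i$ or $q_i\leq x_j$.

Color each pair $i<j$ by the truth values of the five statements
\[
p_i<x_j,\qquad p_i<p_j,\qquad x_i<q_j,\qquad x_j<q_i,\qquad q_j<q_i .
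\]
For $\rho$ large enough, Ramsey's theorem gives $k$ indices whose pairs all have the same color. Renumber them $1,\dots,k$. The first statement is true, as otherwise the $p_i$ and $x_i$ induce $M_k$ by Lemma~\ref{lem:matching}. So $p_i<x_j$ iff $i\leq j$, and the $p_i$ form a chain or an antichain according to the second statement. Likewise, the third or the fourth statement is true, as otherwise the $x_i$ and $q_i$ induce $M_k$. So $q_k$ or $q_1$ is above all the $x_i$, and it completes a staircase.

If the deadlines decrease, then for $i<j$ we have $d(x_i)>d(x_j)=r(q_j)$. Hence $x_i\not<q_j$, and thus $q_i\not\leq q_j$. The fourth statement must then be true, so $x_j<q_i$ iff $i\leq j$. The $q_i$ form a chain or an antichain according to the fifth statement, and $p_i<x_k<q_j$ for all $i,j$. This is a nest.
\end{proof}

\section{\poss\ for Queries Without Products}\label{sec:noprod}

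We now prove Theorem~\ref{thm:noprod}, starting with the algorithm.

\subsection{Tractable Cases}

\begin{theorem}\label{thm:algo}
For any fixed $k\geq2$, we can decide in PTIME whether a word $w$ is a possible world of a po-relation that omits $M_k$, $W_k$, $S_k^{\mathsf a}$, and $S_k^{\mathsf c}$.
\end{theorem}

To prove this, we first show that along any linear extension, the non-maximal elements are released at a bounded number of times, apart from a set of bounded width.

\begin{lemma}\label{lem:structure}
For every $k\geq2$ there is a number $\kappa$ with the following property. If $P$ omits $M_k$, $W_k$, $S_k^{\mathsf a}$, and $S_k^{\mathsf c}$, then for every linear extension there is a set $E$ of at most $\kappa$ times such that
\[
T=\{x\in P\mid x\text{ is not maximal and } r(x)\notin E\}
\]
has width at most $\kappa$.
\end{lemma}

\begin{proof}
Call \emph{batch $s$} the set of non-maximal elements with release time $s$. By \eqref{eq:window}, $x<y$ implies $r(x)<r(y)$. So each batch is an antichain, and no element is below an element of an earlier batch. By Lemma~\ref{lem:ramsey}, an antichain meets at most $\rho$ batches, since among $\rho+1$ batches at least $\rho$ have a positive release time.

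Choose $\ell$ such that every graph on $\ell$ vertices has a clique of size $k$ or an independent set of size $\rho+1$. Applying the bipartite Ramsey theorem once for each pair of batches gives a number $b$, depending only on $k$, with the following property. In any $\ell$ batches of size at least $b$, we can select $k$ elements from each so that any two selected sets are either completely comparable or completely incomparable. Now $k$ pairwise comparable sets would induce $W_k$, and $\rho+1$ pairwise incomparable sets would form an antichain meeting $\rho+1$ batches. Both are impossible, so fewer than $\ell$ batches have size at least $b$.

Let $E$ consist of the times of these large batches. An antichain of $T$ meets at most $\rho$ batches, each of size less than $b$. So we can take $\kappa=\max(\ell,\rho b)$.
\end{proof}

Let $(P,\lambda)$ be a po-relation and $w$ a word. We may assume that $|w|=|P|=n\geq1$. Our certificates specify a set $A_t$ of elements that \emph{must} occur in the first $t$ positions, and a set $B_t$ of elements that \emph{may} do so.

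\begin{definition}
A \emph{plan} is a sequence $(A_t,B_t)_{0\leq t\leq n}$ of pairs of subsets of $P$ such that:
\begin{enumerate}
\item[(P1)] $A_t\subseteq B_t$, both sequences are nondecreasing, $B_0=\emptyset$, and $A_n=P$;
\item[(P2)] $\dn B_{t+1}\subseteq A_t$ for all $t<n$;
\item[(P3)] for all $s<t$, the following condition $H(s,t)$ holds: each label occurs at most as often in $A_t\setminus B_s$ as in $w_{s+1}\cdots w_t$.
\end{enumerate}
A time $s<n$ is \emph{quiet} if $(B_{s+1}\setminus B_s)\cap A_{n-1}\subseteq A_{s+1}$.
\end{definition}

Thus, an element that becomes available at a quiet time is either needed at once or has no deadline. Plans are sound on all posets.

\begin{lemma}\label{lem:sound}
If there is a plan, then $w$ is a possible world.
\end{lemma}

\begin{proof}
Let $s_x=\max\{t\mid x\notin B_t\}$ and $t_x=\min\{t\mid x\in A_t\}$. By (P1) we have $s_x<t_x$, and $A_t\setminus B_s$ is the set of those $x$ with $(s_x,t_x]\subseteq(s,t]$. Join $x$ to the positions in $(s_x,t_x]$ that carry the label $\lambda(x)$.

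Let $X$ be a set of elements with a common label. Split the union of their intervals into maximal intervals $(s,t]$. The interval of each $x\in X$ lies in one of these. Summing the conditions $H(s,t)$ shows that $X$ has at least $|X|$ neighbors. By Hall's theorem, applied to each label, there is a bijection $\pi:P\to\{1,\dots,n\}$ with $s_x<\pi(x)\leq t_x$ and $w_{\pi(x)}=\lambda(x)$.

If $x<y$, then $y\in B_{s_y+1}$, so $x\in A_{s_y}$ by (P2). Hence $\pi(x)\leq t_x\leq s_y<\pi(y)$, and $\pi$ is a linear extension.
\end{proof}

Condition (P3) relates every pair of times, which prevents a left-to-right search. Quiet times remove this obstacle.

\begin{lemma}\label{lem:quiet}
Assume (P1). If $H(s,t)$ holds whenever $t=s+1$, or $t=n$, or $s$ is not quiet, then (P3) holds.
\end{lemma}

\begin{proof}
We use induction on $t-s$. In the remaining case, $s$ is quiet and $s+1<t<n$. An element of $A_t\setminus B_s$ is either outside $B_{s+1}$ or, by quietness, in $A_{s+1}$. So
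\[
A_t\setminus B_s\subseteq(A_{s+1}\setminus B_s)\cup(A_t\setminus B_{s+1}),
\]
and $H(s,t)$ follows by adding $H(s,s+1)$ and $H(s+1,t)$.
\end{proof}

We last show that the posets of Theorem~\ref{thm:algo} have plans of a restricted form.

\begin{lemma}\label{lem:complete}
For every $k\geq2$ there is a number $c$ with the following property. If $P$ omits $M_k$, $W_k$, $S_k^{\mathsf a}$, and $S_k^{\mathsf c}$, and $w$ is a possible world, then there is a plan whose sets are all $c$-simple and in which all but at most $\kappa$ times are quiet.
\end{lemma}

\begin{proof}
Let $\tau$ realize $w$, and take $E$ and $T$ from Lemma~\ref{lem:structure}. We fix the positions of the elements of $T$, and let the other elements keep their windows:
\[
A_t=(\Due_t\setminus T)\cup(I_t\cap T),\qquad B_t=(\Rel_{t-1}\setminus T)\cup(I_t\cap T).
\]
By \eqref{eq:window}, we have $\Due_t\subseteq A_t\subseteq I_t\subseteq B_t\subseteq\Rel_{t-1}$. Both sequences are nondecreasing, so (P1) holds. By \eqref{eq:simple}, we have $\dn B_{t+1}\subseteq\dn\Rel_t=\Due_t\subseteq A_t$, which is (P2). Condition (P3) holds because $A_t\setminus B_s\subseteq I_t\setminus I_s$.

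Every time $s\notin E$ is quiet. Indeed, let $x\in B_{s+1}\setminus B_s$. If $x\in T$, then $x\in A_{s+1}$. Otherwise $r(x)=s\notin E$, so $x$ is maximal by the definition of $T$. Then $d(x)=n$, and $x\notin A_{n-1}$.

It remains to describe the sets. We have
\[
T=\dn P\setminus\bigcup_{s\in E}(\Rel_s\setminus\Rel_{s-1}),\qquad I_t\cap T=T\cap(Y_t\cup\dn Y_t),
\]
where $Y_t$ is the set of maximal elements of $I_t\cap T$. As $Y_t$ is an antichain of $T$, it has at most $\kappa$ elements. So $A_t$ and $B_t$ are Boolean combinations of boundedly many singletons and $k$-simple sets.
\end{proof}

We can now prove Theorem~\ref{thm:algo}.

\begin{proof}
We try all choices of a set $E\subseteq\{0,\dots,n-1\}$ of at most $\kappa$ times, a $c$-simple set $B_s$ for each $s\in E$, and a $c$-simple set $A_{n-1}$. There are polynomially many choices. For each of them, we build a graph with layers $0,\dots,n$.

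The vertices of layer $t$ are the pairs $(A_t,B_t)$ of $c$-simple sets that agree with the choice and satisfy the following: $A_t\subseteq B_t$; $B_t=\emptyset$ if $t=0$; $A_t=P$ if $t=n$; $H(t,n)$ if $t<n$; and $H(s,t)$ for all $s\in E$ with $s<t$. These conditions involve only the pair itself, the chosen sets, and $A_n=P$. We put an edge from $(A_t,B_t)$ to $(A_{t+1},B_{t+1})$ if $A_t\subseteq A_{t+1}$, $B_t\subseteq B_{t+1}$, $\dn B_{t+1}\subseteq A_t$, $H(t,t+1)$ holds, and $t$ is quiet or belongs to $E$.

The graph can be built in PTIME. We accept if some choice gives a path from layer $0$ to layer $n$. Such a path is a plan by Lemma~\ref{lem:quiet}, so $w$ is then a possible world by Lemma~\ref{lem:sound}. Conversely, if $w$ is a possible world, Lemma~\ref{lem:complete} provides such a path.
\end{proof}

To pass to queries, we use the following observation.

\begin{lemma}\label{lem:union}
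Let $Q$ be a \Pno\ query with $m$ occurrences of relation names and constants, and let $k\geq2$. If all relations of $D$ omit $M_k$, then $Q(D)$ omits $M_{km}$. If they all omit a given tower, staircase, dual staircase, or nest of order $k$, then so does $Q(D)$.
\end{lemma}

\begin{proof}
The poset of $Q(D)$ is a disjoint union of $m$ parts, each a chain or an induced subposet of an input. Chains omit all the patterns of order $k$. In a copy of $M_{km}$, at least $k$ of the two-element chains would lie in the same part. The other patterns are connected, so a copy would lie within one part.
\end{proof}

Suppose that $\C$ satisfies none of the conditions of Theorem~\ref{thm:noprod}. Then for some $k\geq 2$ it omits $M_k$ and $W_k$, and it omits either both $S_k^\alpha$ or both $\bar S_k^\alpha$. In the first case, Lemma~\ref{lem:union} lets us apply Theorem~\ref{thm:algo} to $Q(D)$, with $km$ in place of $k$. In the second case, we do the same with the dual of $Q(D)$ and the reverse of $w$, as matchings and towers are self-dual. This proves the tractability part of Theorem~\ref{thm:noprod}.

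\subsection{Intractable Cases}

We show hardness under each of the three conditions in turn.

\begin{proposition}\label{prp:latin}
\poss\ is NP-hard for the identity query on matchings.
\end{proposition}

\begin{proof}
Deciding whether a partial Latin square can be completed is NP-complete~\cite{Col}. Given such a square of order $m$, use one label for each row and one for each column. For each empty cell, create a two-element chain whose lower element is labeled by the row and whose upper element is labeled by the column. For each symbol $s$, let $U_s$ list the rows that lack $s$, and let $V_s$ list the columns that lack $s$. Note that $|U_s|=|V_s|$. Let $w=U_1V_1\cdots U_mV_m$.

Given a completion, we realize $U_sV_s$ with the chains of the cells that receive $s$. Conversely, let a linear extension realize $w$. At the end of each factor $U_sV_s$, it has used equally many lower and upper elements, so no chain is half used. Thus each chain lies within one factor $U_sV_s$, and we write $s$ in its cell. Every row or column that lacks $s$ receives it exactly once, and no other does. This is a completion.
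\end{proof}

\begin{proposition}\label{prp:stairs}
For all $\alpha,\beta$, \poss\ is NP-hard for a union of six relations, each an induced subposet of some $S_k^\alpha$ or some $\bar S_k^\beta$.
\end{proposition}

\begin{proof}
We reduce from 3-SAT. Number the variables $1,\dots,a$ and the clauses $a+1,\dots,m$, and assume that each clause has exactly three literal occurrences. For an occurrence $o$, let $i(o)$ be its variable and $j(o)$ its clause. We create the following elements:
\begin{itemize}
\item $p_i^+$ and $p_i^-$ with label $i$, for each variable $i$;
\item $q_j^1,q_j^2,q_j^3$ with label $j$, for each clause $j$;
\item $x_o$, $y_o$, and $g_o$ with label $o$, for each occurrence $o$;
\item $z^+,z^-$ with label $\top$, and $z^1,z^2,z^3$ with label $\bot$.
\end{itemize}
Let $p(o)$ be $p_{i(o)}^+$ or $p_{i(o)}^-$, according to the sign of $o$, and let $X_i^\pm=\{x_o\mid p(o)=p_i^\pm\}$. If $o$ is the $e$-th occurrence of clause $j$, we write $q(o)=q_j^e$ and $y_j^e=y_o$. The six relations are as follows.
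\begin{itemize}
\item For each sign, $P^\pm$ has $p_i^\pm$ below all of $X_{i'}^\pm$ for $i\leq i'$, and has greatest element $z^\pm$. The $p_i^\pm$ form an antichain or an increasing chain, according to $\alpha$. This poset embeds in a staircase: reserve $1+|X_i^\pm|$ consecutive indices for each $i$, and keep the $p$ of the first index and the $x$ of each other index.
\item For $e\in\{1,2,3\}$, $P^e$ has $y_j^e<q_{j'}^e$ for $j\leq j'$, and has least element $z^e$. The $q_j^e$ form an antichain or an increasing chain, according to $\beta$. This is a dual staircase, with its indices reversed.
\item The $g_o$ form an antichain $G$.
\end{itemize}
Let $O_t$ list the occurrences with $i(o)=t$ or $j(o)=t$, and let $L$ list all occurrences. Define the \emph{blocks} $u_t=t\,O_t\,t$ for $t\leq a$ and $u_t=t\,O_t\,t\,t$ for $t>a$. The candidate word is
\[
w=u_1\cdots u_a\ \bot\bot\bot\ L\ \top\top\ u_{a+1}\cdots u_m .
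\]
Each label $o$ has an \emph{early} position in $u_{i(o)}$, a \emph{middle} position in $L$, and a \emph{late} position in $u_{j(o)}$.

Suppose that $w$ is realized. For each variable $i$, make true the literal whose element $p_i^\pm$ is at the first position of $u_i$. Consider a clause $j$, and let $q(o)$ be the element at the first position of $u_j$. The element $y_o$ follows a $\bot$ and precedes $q(o)$, so it is in the middle. The element $x_o$ precedes a $\top$, so it is not late, and therefore it is early. As $p(o)<x_o$, the element $p(o)$ is at the first position of its block. So $o$ is true and the clause is satisfied.

Conversely, take a satisfying assignment. In each variable block, put the element of the true literal first and the other one last. In each clause block, put first an element $q(o)$ with $o$ true, and put the other two last. Fill the early, middle, and late positions of $o$ with $x_o,y_o,g_o$ if $o$ is true, and with $g_o,x_o,y_o$ if $o$ is false. Then $x_o$ lies between $p(o)$ and the letters $\top$, and $y_o$ lies between the letters $\bot$ and $q(o)$. The remaining comparabilities hold because the blocks come in increasing order.
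\end{proof}

In a weak order, $x_o$ cannot wait until the middle of the word. We make up for this by passing the delay along a sequence of elements with short, overlapping windows.

\begin{proposition}\label{prp:towers}
\poss\ is NP-hard for a union of eight weak orders.
\end{proposition}

\begin{proof}
We keep the elements and blocks of the previous proof, and the antichain $G$. We replace $P^\pm$ and $P^e$ by the weak orders
\[
p_1^\pm<X_1^\pm<\dots<p_a^\pm<X_a^\pm<z^\pm,\qquad z^e<y_{a+1}^e<q_{a+1}^e<\dots<y_m^e<q_m^e,
\]
where empty levels are skipped. For $1<t<m$, we add an antichain $J_t$ that has one \emph{relay} with label $o$ for each occurrence with $i(o)<t<j(o)$. We also add two elements $b_t$ and $f_t$, each with a fresh label of the same name. They form two more weak orders,
\[
b_2<J_2<f_2<b_4<J_4<f_4<\cdots\qquad\text{and}\qquad b_3<J_3<f_3<b_5<J_5<f_5<\cdots .
\]
For $1\leq t<m$, let $L_t$ list the occurrences with $i(o)\leq t<j(o)$. Define the \emph{gap} $v_t=b_{t+1}L_tf_t$, leaving out $f_1$ and $b_m$. We prepend $\bot\bot\bot$ and append $\top\top$ to $v_a$. The candidate word is
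\[
w=u_1v_1u_2v_2\cdots v_{m-1}u_m .
\]
Write $i=i(o)$ and $j=j(o)$. The label $o$ now has its early position, its late position, and $j-i$ middle positions, one in each of $v_i,\dots,v_{j-1}$. It is carried by $x_o$, $y_o$, $g_o$, and $j-i-1$ relays.

Suppose that $w$ is realized, and define the assignment as before. A relay in $J_t$ lies between $b_t$ and $f_t$, hence strictly between the blocks $u_{t-1}$ and $u_{t+1}$. So it takes a middle position. If $q(o)$ is first in its block, then $y_o$ takes a middle position as before, and now all middle positions of $o$ are taken. As $x_o$ is not late, it is early, and $o$ is true. So every clause is satisfied.

Conversely, take a satisfying assignment, and place the $p_i^\pm$ and $q_j^e$ as before. If $o$ is true, put $x_o$ early, its relay of $J_t$ in $v_{t-1}$, $y_o$ in $v_{j-1}$, and $g_o$ late. If $o$ is false, put $g_o$ early, $x_o$ in $v_i$, its relay of $J_t$ in $v_t$, and $y_o$ late. Each position is used once. The element $x_o$ follows $p(o)$, and precedes $u_{i+1}$ and the letters $\top$. The element $y_o$ follows $u_{j-1}$ and the letters $\bot$, and precedes $q(o)$. Each relay of $J_t$ lies between $b_t$ and $f_t$, and $f_t$ precedes $b_{t+2}$. So all eight weak orders are respected.
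\end{proof}

Every weak order is contained in a tower. Hence Propositions~\ref{prp:latin}--\ref{prp:towers} complete the proof of Theorem~\ref{thm:noprod}.

\section{\poss\ for Queries With Products}\label{sec:prod}

We prove Theorem~\ref{thm:prod} after three lemmas, which we will also use for accumulation. A \emph{biclique union} is a disjoint union of weak orders with at most two levels each. An \emph{up-star} is a root below an antichain of leaves, and a \emph{down-star} is its dual. A \emph{fence} is a poset of the form $a_0<b_1>a_1<b_2>\dots<b_\ell>a_\ell$, with no other comparabilities.

\begin{lemma}\label{lem:build}
There is a \Plex\ query that produces any given labeled biclique union from two unordered relations, and a \Pdir\ query that produces it from two totally ordered relations. These inputs can be built in PTIME.
\end{lemma}

\begin{proof}
For \Plex, let $R$ list the names of the weak orders, and let $S$ have one tuple (name, level, label) for each element. Use $\Pi_5\,\sigma_{.1=.3\,\wedge\,.2=.4}(R\times_\lex([{\leq}2]\times_\lex S))$.

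For \Pdir, let $R$ list the pairs (element, label), one weak order after another, with lower levels first. Let $S$ list the elements in the same way, but reverse both the order of the weak orders and the order within each level. The intersection of these two total orders is the given poset. Use $\Pi_2\,\sigma_{.1=.3}(R\times_\dir S)$.
\end{proof}

\begin{lemma}\label{lem:unavoidable}
Let $\C$ be hereditary. If the degrees of its comparability graphs are unbounded, then $\C$ has all chains, all up-stars, or all down-stars. If they are bounded, then $\C$ has all matchings when the number of non-isolated elements is unbounded, and all fences when the size of components is unbounded.
\end{lemma}

\begin{proof}
An element of large degree has many elements above it or many below it, and these include a long chain or a large antichain. In a graph of bounded degree, many edges give a large induced matching, and a large component gives a long induced path. By transitivity, the comparabilities along an induced path alternate in direction.
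\end{proof}

\begin{lemma}\label{lem:components}
Fix $c$. Given a po-relation with at most $c$ distinct labels and components of size at most $c$, we can build in PTIME a nondeterministic automaton accepting its possible worlds.
\end{lemma}

\begin{proof}
There are constantly many isomorphism types of labeled posets with at most $c$ elements over these labels. A state records, for each type, the number of components whose unused part has this type. A transition deletes a minimal element from one such part and reads its label.
\end{proof}

We now prove Theorem~\ref{thm:prod}.

\begin{proof}
For \Plex, bounded width is tractable by~\cite[Theorem 5.1]{ABDS}. Otherwise $\C$ has all antichains, and it is hard by Lemma~\ref{lem:build} and Proposition~\ref{prp:latin}.

For \Pall, a finite class gives query results of bounded size. An infinite class has all chains or all antichains, so it is hard by the same two results.

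For \Pdir, first suppose that the number of non-isolated elements is bounded. Let $F$ be the set of values that occur in the constant expressions of $Q$ or in non-isolated tuples of $D$. Its size is bounded. The \emph{mask} of a tuple is obtained by replacing each value in $F$ by one fresh symbol. We claim that $Q(D)$ has components of bounded size, and that comparable elements have the same mask. Both properties hold for inputs and constants, and are preserved by selection, projection, and union. They are preserved by $\times_\dir$ because two comparable pairs are equal or comparable in each coordinate.

Thus $Q(D)$ is the disjoint union of its restrictions to the different masks. So $w$ is a possible world iff, for each mask, the subsequence of $w$ with this mask is a possible world of the corresponding restriction. Only boundedly many tuples share a mask, so Lemma~\ref{lem:components} decides each of these instances in PTIME.

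Now suppose that the number of non-isolated elements is unbounded, and apply Lemma~\ref{lem:unavoidable}. Matchings and chains are hard by Proposition~\ref{prp:latin} and Lemma~\ref{lem:build}. If $\C$ has all up-stars, then it has all antichains, and we adapt the proof of Proposition~\ref{prp:latin}. Let $R$ be the unordered relation of the pairs (row, column) of empty cells. Let $S$ be an up-star with a root labeled $*$ and one leaf for each row and each column. The query
\[
\Pi_3\,\sigma_{.3=*\,\vee\,.3=.1\,\vee\,.3=.2}(R\times_\dir S)
\]
produces, for each empty cell, a root $*$ below two leaves labeled by its row and its column. Take as candidate the concatenation of the words $*^{|U_s|}U_sV_s$. After each of these factors, twice as many leaves as roots have been used, so no component is partly used. We conclude as before. For down-stars, we reverse $S$ and the candidate word.
\end{proof}

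\section{Accumulation Queries}\label{sec:acc}

With finite accumulation, we may relabel each tuple by its image under $h$. The number of labels is then bounded, but there is no candidate word to follow. If we have an automaton for the relabeled possible worlds, then reachability in its product with $\mathcal M$ gives the set of results, and so decides both \poss\ and \cert.

\subsection{Small Automata for Possible Worlds}

\begin{theorem}\label{thm:nfa}
Fix $k\geq2$ and a finite alphabet $\Sigma$. Given a $\Sigma$-labeled poset that omits $M_k$ and the four nests of order $k$, we can build in PTIME a nondeterministic automaton accepting its possible worlds.
\end{theorem}

\begin{proof}
The states are the downward closed subsets of $P$ of the form $\bigcup_{a\in\Sigma}(\lambda^{-1}(a)\cap Z_a)$, where each $Z_a$ is $c$-simple, for a constant $c$ determined below. A transition adds one element and reads its label. The initial state is $\emptyset$ and the final state is $P$. The automaton can be built in PTIME, and it accepts only possible worlds.

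Conversely, let $\tau$ realize $w$, and consider its windows. Order the elements by the triples $(d(x),r(x),\id(x))$, lexicographically, and let $\mathrm{rk}(x)$ be the rank of $x$ in this order. Define a partial order by setting $x\sqsubseteq y$ iff $\mathrm{rk}(x)\leq\mathrm{rk}(y)$ and $r(x)\leq r(y)$.

We claim that $\sqsubseteq$ has width at most the number $\rho$ of Lemma~\ref{lem:ramsey}. If $\mathrm{rk}(x)<\mathrm{rk}(y)$ and $r(x)>r(y)$, then $d(x)<d(y)$. So $\rho+1$ pairwise $\sqsubseteq$-incomparable elements can be listed with $r(x_0)<\dots<r(x_\rho)$ and $d(x_0)>\dots>d(x_\rho)$. Their windows intersect, so they form an antichain of $P$ by \eqref{eq:window}. The elements $x_1,\dots,x_\rho$ have positive release times, and they are not maximal because their deadlines are less than $n$. Lemma~\ref{lem:ramsey} then gives a nest of order $k$, a contradiction.

Among the linear extensions that realize $w$ and send each element into its window (the windows remain those of $\tau$), choose one, $\pi$, that maximizes $\sum_x\mathrm{rk}(x)\pi(x)$. If $x\sqsubseteq y$ and $\lambda(x)=\lambda(y)$, then $\pi(x)\leq\pi(y)$. Indeed, otherwise
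\[
r(x)\leq r(y)<\pi(y)<\pi(x)\leq d(x)\leq d(y),
\]
so exchanging $x$ and $y$ would respect the windows and increase the sum.

It follows that the $a$-labeled elements in the first $t$ positions of $\pi$ form a $\sqsubseteq$-downward closed subset of $\lambda^{-1}(a)$. This subset has at most $\rho$ maximal elements. So it is the intersection of $\lambda^{-1}(a)$ with a union of at most $\rho$ sets of the form $\{x\mid x\sqsubseteq y\}$. Each of these is $\Rel_{r(y)}\cap\Due_{d(y)}$, minus the elements that have the same window as $y$ and a larger identifier. It is therefore a Boolean combination of $\Rel_{r(y)}$, $\Rel_{r(y)-1}$, $\Due_{d(y)}$, $\Due_{d(y)-1}$, and $\{x\mid \id(x)\leq\id(y)\}$. With $c=\rho(4k+1)$, every prefix of $\pi$ is thus a state, and $w$ is accepted.
\end{proof}

\subsection{Intractable Cases}

Call a family of posets \emph{regularly hard} if, for some fixed regular language $K\subseteq\Sigma^*$, it is NP-hard to decide whether a $\Sigma$-labeled poset of the family has a possible world in $K$.

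Suppose that a fixed query can produce all labeled posets of such a family, from inputs in $\C$ that can be built in PTIME, with the letter of each element determined by its tuple. Then $\C$ is hard with finite accumulation, by the following variant of the argument of~\cite[Section 6.2]{ABDS}. Use union to add two constant singletons with fresh letters $\vdash$ and $\dashv$. Take a partial deterministic automaton for ${\vdash}K{\dashv}$ in which $\vdash$ can be read only in the initial state, $\dashv$ leads only to the final state, no transition enters the initial state, and none leaves the final state. Accumulate in its monoid of partial maps. A possible world in ${\vdash}K{\dashv}$ evaluates to the map $f$ that sends the initial state to the final state and is undefined elsewhere. Every other possible world evaluates to the empty map. So \poss\ is NP-hard for the candidate $f$, and \cert\ is coNP-hard for the empty map.

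\begin{proposition}\label{prp:nests}
For each type $\alpha\beta$, the disjoint unions of five induced subposets of nests $N_k^{\alpha\beta}$ are regularly hard.
\end{proposition}

To prove this, we show that two nests behave like a stack that is filled and then emptied. Label the elements $p_i,x_i,q_i$ of one copy of $N_k^{\alpha\beta}$ by $p,x,q$, and those of a second copy by $p',x',q'$. Define
\[
\push(1)=p\,x\,p',\qquad \push(0)=p\,p'x',\qquad \pop(1)=q\,x'q',\qquad \pop(0)=x\,q\,q'.
\]

\begin{lemma}\label{lem:stack}
The word $\push(b_1)\cdots\push(b_k)\,\pop(c_k)\cdots\pop(c_1)$ is a possible world of the union of the two copies iff $b_i=c_i$ for all $i$.
\end{lemma}

\begin{proof}
If $b_i=c_i$ for all $i$, we realize $\push(b_i)$ and $\pop(c_i)$ with the elements of index $i$. This respects all comparabilities, whatever the type.

Conversely, each of $x_i,\dots,x_k$ is above $p_1,\dots,p_i$ and below $q_1,\dots,q_i$. So these $k-i+1$ elements come after the $i$-th letter $p$ and before the $i$-th last letter $q$. Counting the letters $x$ in this range gives $\sum_{j\geq i}(b_j+1-c_j)\geq k-i+1$, that is, $\sum_{j\geq i}b_j\geq\sum_{j\geq i}c_j$. The second copy gives the reverse inequality. As this holds for all $i$, the two sequences are equal.
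\end{proof}

We now prove Proposition~\ref{prp:nests}.

\begin{proof}
We reduce from SAT, with $a$ variables and $m\geq2$ clauses. We use two stacks of order $k=(m-1)a$ over disjoint alphabets, with operations $\push_1,\pop_1$ and $\push_2,\pop_2$.

The fifth poset is a \emph{tape}, made of the elements $p_s$ and $x_s$ of the nest of order $ma$. Each $p_s$ is labeled $\circ$. For $s=(j-1)a+i$ with $1\leq i\leq a$, the element $x_s$ is labeled by an \emph{instruction} $\iota_s$. It records the signs with which variable $i$ occurs in clause $j$, and whether $i=a$, whether $j=1$, and whether $j=m$. There are finitely many instructions. The only possible world of the tape in which $\circ$ alternates with instructions is $\circ\,\iota_1\circ\iota_2\cdots\circ\iota_{ma}$. Indeed, $x_s$ is above $s$ elements labeled $\circ$, so it cannot come before the $s$-th instruction position, and this forces the order.

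A \emph{step} with bit $b$ is a word $\circ\,\iota\,\push_1(b)\,\push_2(b)$, where $\push_1(b)$ is left out if $\iota$ says $j=m$, and $\push_2(b)$ is left out if $\iota$ says $j=1$. The words of $K$ consist of a sequence of steps followed by a sequence of factors $\pop_1(c)\,\pop_2(c)$ with $c\in\{0,1\}$. We cut the steps into groups after each instruction with $i=a$, and require each group to have a step whose bit satisfies a sign recorded in its instruction. The language $K$ is regular and does not depend on the formula.

In a possible world in $K$, the instructions come in order. Let $b_1,\dots,b_{ma}$ be the bits of the steps. The first stack receives $b_1,\dots,b_k$ and the second receives $b_{a+1},\dots,b_{ma}$. Both are popped with the same bits, so $b_s=b_{s+a}$ for all $s\leq k$ by Lemma~\ref{lem:stack}. Hence all groups use the same assignment, and it satisfies every clause. Conversely, repeating a satisfying assignment $m$ times gives a possible world in $K$, by the same lemma.
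\end{proof}

\begin{proposition}\label{prp:forests}
Biclique unions are regularly hard, and so are disjoint unions of fences.
\end{proposition}

\begin{proof}
For biclique unions, we reduce from 3-PARTITION, which is NP-hard with numbers in unary~\cite{GJ}. We are given numbers $0<n_1,\dots,n_{3m}<B$ with sum $mB$, to be split into triples of sum $B$. For each $n_i$, create an up-star with root $s$, with $n_i$ leaves $a$ and $B-n_i$ leaves $b$. Add $m$ down-stars with root $e$, each with $B$ leaves $a'$ and $2B$ leaves $b'$. Let $K=(sss(aa'+bb')^*e)^*$.

A partition clearly gives a possible world in $K$. Conversely, in such a world, the $j$-th letter $e$ is preceded by at least $jB$ letters $a'$ and $2jB$ letters $b'$, hence by as many letters $a$ and $b$. These are leaves of the first $3j$ up-stars, which have only $3jB$ leaves in total. So the numbers of these stars sum to exactly $jB$. As this holds for all $j$, each consecutive triple of stars has sum $B$.

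For fences, we reduce from the problem of deciding whether a word $w$ is an interleaving of given words $u_1,\dots,u_m$, which is NP-hard over a fixed finite alphabet $A$~\cite{WH}. Let $w'$ be a copy of $w$ with primed letters. Encode each of $u_1,\dots,u_m,w'$ by a fence, in which $a_0$ is labeled $s$, the other $a_i$ are labeled $\circ$, and $b_i$ is labeled by the $i$-th letter of the word. Let $K=s^*(\sum_{\gamma\in A}\circ\,\gamma\circ\gamma')^*$.

In a possible world in $K$, all the elements $a_0$ come first, and then minimal and maximal elements alternate. By induction, after each such pair, the used part of every fence has the form $a_0,a_1,b_1,\dots,a_i,b_i$. Indeed, the only way to make a maximal element available by using one more minimal element is to extend such a part by $a_{i+1}$ and $b_{i+1}$. So the maximal elements spell an interleaving of the encoded words, and any interleaving can be spelled in this way. A possible world in $K$ therefore exists iff $w$ is an interleaving of $u_1,\dots,u_m$.
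\end{proof}

We can now prove Theorem~\ref{thm:acc}.

\begin{proof}
We start with the second claim. If $\C$ omits a matching and a nest of each type, then it is tractable by Lemma~\ref{lem:union} and Theorem~\ref{thm:nfa}. If it has all nests of some type, then it is hard by Proposition~\ref{prp:nests}. Otherwise it has all matchings, so by assumption it is closed under ties. It then has all biclique unions, and it is hard by Proposition~\ref{prp:forests}.

For the first claim, the tractable cases are as follows. Finite classes give query results of bounded size. Bounded width for \Plex\ is~\cite[Theorem 6.12]{ABDS}. The operators of \Pdir\ preserve the property of having components of bounded size, so Lemma~\ref{lem:components} applies.

By Lemma~\ref{lem:build} and Proposition~\ref{prp:forests}, antichains are hard for \Plex\ and chains are hard for \Pdir. This settles \Plex\ and \Pall. By Lemma~\ref{lem:unavoidable}, it remains to treat fences and stars for \Pdir. A class with all fences has all their disjoint unions, so Proposition~\ref{prp:forests} applies.

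If $\C$ has all up-stars, we produce any labeled union of fences as follows. Let $R$ be an up-star whose leaves are the $a_i$ with $i$ even, over all the fences, and let $S$ be the up-star for $i$ odd. Both roots carry a special constant $*$. The tuple of a leaf records its letter, and the names and letters of its two upper neighbors, with fresh names for missing neighbors. From $R\times_\dir S$, select the pairs $(a,*)$ and $(*,a')$ of a leaf and a root, and the pairs $(a,a')$ of leaves that have a common upper neighbor. This is a selection by equalities. The result is the given union of fences, with $(a,a')$ standing for the common neighbor, and each letter can be read from the tuple. For down-stars, we dualize this construction and reverse $K$.
\end{proof}

\section{Comparison With Earlier Work}\label{sec:related}

\subparagraph*{Order-incomplete data.}
The model, the four fragments, and the algorithms for bounded width are due to Amarilli, Ba, Deutch, and Senellart~\cite{ABDS}. They also proved hardness for \Pdir\ on totally ordered inputs, and for each product on one totally ordered and one unordered input. Their product-free algorithm guesses the order in which a bounded number of groups of tuples are exhausted. Ours has to handle unboundedly many release times and deadlines. To our knowledge, no classification of all hereditary classes was known for any of the fragments.

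\subparagraph*{Shuffles and pomsets.}
For the identity query, \poss\ is the membership problem for pomset languages, which is NP-complete~\cite{FKL}, already for disjoint unions of chains~\cite{WH}. On chains it is W[2]-hard when parameterized by their number~\cite{vB}, so the degree of our polynomials should be expected to depend on the query. Amarilli and Paperman~\cite{AP} study the existence of a possible world in a fixed regular language. They restrict the language and allow arbitrary posets or unions of chains. Theorem~\ref{thm:acc} takes the other direction, restricting the posets and allowing all finite monoids. Our reduction to fences uses the same alternation of primed and unprimed letters as~\cite{ABDS,AP}.

\subparagraph*{Scheduling and graph classes.}
Several of our ingredients are classical. Assigning positions within windows is a matching problem in a convex bipartite graph~\cite{Glo}, and the exchange in Theorem~\ref{thm:nfa} is the earliest-deadline rule. Lemma~\ref{lem:matching} is an order-theoretic version of the fact that graphs without large induced matchings have few maximal independent sets~\cite{BY}. The use of two stacks that each turn only once goes back to Baker and Book~\cite{BB}.

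Interval orders are known to admit greedy scheduling~\cite{PY}. Similarly, \poss\ is easy for the identity query on an interval order: the sets $\up x$ are nested, so one can always take an available element with the right label and the largest such set. Propositions~\ref{prp:stairs} and~\ref{prp:towers} show that a fixed number of unions destroys this tractability. This is why our theorems classify fragments of the algebra, and do not classify each query separately.

\section{Conclusion}\label{sec:conclusion}

We have determined which hereditary classes of input orders make \poss\ tractable for each of the four fragments of \Pall. For product-free queries, the answer is given by six obstructions, and one algorithm handles every class that avoids them. We have obtained a similar classification for \poss\ and \cert\ with finite, position-invariant accumulation, except in one case.

That case concerns product-free queries on classes that have all matchings and are not closed under ties. Some of these classes are tractable, such as those with components of bounded size (Lemma~\ref{lem:components}). Others are hard, such as the class of subposets of fences (Proposition~\ref{prp:forests}). We do not know where the boundary lies. It would also be interesting to classify the individual queries on a fixed class of inputs, for instance the \Pdir\ queries on totally ordered relations.

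\end{document}
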